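# Reconciling Scores with Modes: A Short Analysis and a Correction for the QuickSort Ranking Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon's ranking model runs QuickSort with random comparisons whose logits are differences of scores. Its main theorem asserts that the model is pairwise stable, that it satisfies the pivot condition, and that sorting by score gives its mode.

The theorem cannot be proved at full strength, because **the assertion about the mode is false**. We show that even with only two score values, every sorted ranking can be exponentially less likely than the mode. There are also counterexamples with distinct scores.

We prove the first two assertions by a short induction, and give two replacements for the third. The sorted rankings are always exactly the medians of the model. The sorted ranking is also the unique mode whenever consecutive scores differ by at least $\log 4$, for any number of elements.

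## 1 Introduction

A score function can be turned into a random ranking by running a sorting algorithm on noisy comparisons. Ailon [1] proposed doing this with QuickSort [5] and Bradley-Terry comparisons [3], and called the resulting model $\mathrm{QS}_s$. Call a ranking *sorted* if $u$ precedes $v$ whenever $s(u)>s(v)$. Theorem 4.1 of [1] makes three assertions:

- (i) $\mathrm{QS}_s$ is pairwise stable.
- (ii) $\mathrm{QS}_s$ satisfies the pivot condition.
- (iii) For every finite set $V$, the mode of $\mathrm{QS}_s(V)$ is any sorted ranking of $V$.

Most of the proof in [1] is devoted to (iii), so that is where one would look for a simplification. We show instead that (iii) is false. This paper therefore does not prove the theorem as stated. It proves (i) and (ii) in full, refutes (iii), and proves corrected forms of (iii).

The idea of the refutation is simple. Take $m$ elements with a high score and $m$ with a low score. A sorted output requires $m$ correct comparisons against the first pivot, which is exponentially unlikely. On the other hand, the two kinds of element soon drift into different recursive calls, so a typical output has few alternations between high and low. There are only $e^{o(m)}$ such high/low patterns, and one of them must be far more likely than the sorted pattern.

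All proofs below are self-contained, and logarithms are natural.

## 2 The Model in Context

Let $U$ be a universe with a score function $s:U\to\mathbb R$. Write
$$\alpha(u)=e^{s(u)},\qquad p_{uv}=\frac{\alpha(u)}{\alpha(u)+\alpha(v)}=\frac1{1+e^{s(v)-s(u)}},$$
and write $u\prec_\pi v$ when $u$ precedes $v$ in a ranking $\pi$.

**Definition 2.1 ([1])** *For finite $V\subseteq U$, the distribution $\mathrm{QS}_s(V)$ is sampled as follows. If $V$ is empty, return the empty list. Otherwise draw a uniform pivot $w\in V$. Independently, each other element $u$ joins a set $L$ with probability $p_{uw}$, and otherwise joins a set $R$. Return a sample of $\mathrm{QS}_s(L)$, then $w$, then an independent sample of $\mathrm{QS}_s(R)$.*

Let $Q(x_1,\dots,x_n)$ be the probability that the set $\{x_1,\dots,x_n\}$ is returned in the listed order. A *mode* is a ranking of $V$ that maximizes $Q$. Conditioning on the first pivot gives
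$$Q(x_1,\dots,x_n)=\frac1n\sum_{k=1}^n\Big(\prod_{i<k}p_{x_ix_k}\Big)\Big(\prod_{j>k}p_{x_kx_j}\Big)\,Q(x_1,\dots,x_{k-1})\,Q(x_{k+1},\dots,x_n),\tag{1}$$
where $Q$ of the empty list is $1$.

**Noisy sorting.** The closest earlier work is [1] itself, and we know of no previous correction of its theorem. El Mesaoudi-Paul, Hüllermeier and Busa-Fekete [4] study ranking distributions generated by noisy sorting, and characterize the QuickSort distribution recursively. Maystre and Grossglauser [9] use Ailon's pairwise marginals, which are correct, to bound the displacement of the output. Alonso et al. [2] analyze the number of inversions when all comparisons have the same error probability.

**Separating two populations.** Our counterexample uses the Hellinger affinity of two different coins, the quantity behind Kakutani's theorem on product measures [7]. Lemma 4.1 is also analogous to counting the common nodes of two tries built from different sources, as studied by Jacquet, Milioris and Szpankowski [6]. We need no result from these works.

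## 3 An Inductive Approach to Pairwise Stability

**Definition 3.1 ([1])** *A ranking model is* pairwise stable *if $\Pr[u\prec v]$ is the same in every finite set containing $u$ and $v$. For such a model let $\Delta(u,v)=\log(\Pr[u\prec v]/\Pr[v\prec u])$. The* pivot condition *requires $\Delta(u,v)+\Delta(v,w)+\Delta(w,u)=0$ for all distinct $u,v,w$.*

**Theorem 3.1** *For every finite $V\subseteq U$ and distinct $u,v\in V$, we have $\Pr_{\pi\sim\mathrm{QS}_s(V)}[u\prec_\pi v]=p_{uv}$. Hence $\mathrm{QS}_s$ is pairwise stable and satisfies the pivot condition.*

**Proof** Induct on $|V|$ and condition on the first pivot $w$. If $w\in\{u,v\}$, the probability is $p_{uv}$ by definition. Otherwise, condition also on whether $w$ separates $u$ from $v$. If it does not, they enter a common smaller set, and induction gives $p_{uv}$ whichever set this is. If it does, the odds of $u\prec v$ are
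$$\frac{p_{uw}\,p_{wv}}{p_{wu}\,p_{vw}}=\frac{\alpha(u)}{\alpha(w)}\cdot\frac{\alpha(w)}{\alpha(v)}=\frac{\alpha(u)}{\alpha(v)},$$
which again gives probability $p_{uv}$. Finally, $\Delta(u,v)=s(u)-s(v)$ sums to zero around every triangle. ∎

The odds identity is Ailon's. The only simplification is that induction on the first pivot replaces his case analysis over the whole execution.

The *Kendall distance* between two rankings is the number of pairs they order differently. A *median* of a distribution on rankings is a ranking with the least expected Kendall distance to a sample. The next statement is an instance of a known fact about stochastically transitive distributions [8, Theorem 5].

**Corollary 3.1** *For every $s$ and every finite $V$, the medians of $\mathrm{QS}_s(V)$ are exactly the sorted rankings.*

**Proof** By Theorem 3.1, the expected distance from a ranking $\rho$ is $\sum_{u\prec_\rho v}p_{vu}$. This is at least $\sum_{\{u,v\}}\min(p_{uv},p_{vu})$, with equality exactly when $\rho$ is sorted. ∎

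So the theorem of [1] holds in full generality once "mode" is replaced by "median".

## 4 The Mode of the Ranking Model

Fix any $\delta>0$. Let $V$ be the disjoint union of two classes $A$ and $B$, each of size $m$, with $s=\delta$ on $A$ and $s=0$ on $B$. Put $p=1/(1+e^{-\delta})\in(\frac12,1)$ and $q=1-p$.

Since $p\ne q$, the Cauchy-Schwarz inequality gives $\sqrt{p/2}+\sqrt{q/2}<1$. By continuity we can fix $\theta\in(0,\frac12)$ such that
$$\kappa=(p/2)^\theta+(q/2)^\theta<1 .$$
Set $C=2/(1-\kappa)$. These constants do not depend on $m$.

The *pattern* of a ranking is the word obtained by replacing each element with its class. A *change* is a pair of adjacent letters that differ.

**Lemma 4.1** *If $W\subseteq V$ has $a$ elements of $A$ and $b$ elements of $B$, then the expected number of changes in a sample of $\mathrm{QS}_s(W)$ is at most $C(ab)^\theta$.*

**Proof** Induct on $|W|$. If $ab=0$ there are no changes, so assume $ab\ge1$. Condition on the first pivot, and let $a_L,b_L,a_R,b_R$ count the elements of each class on each side.

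Every other element of the pivot's class goes to each side with probability $\frac12$. Every element of the opposite class goes to one side with probability $p$ and to the other with probability $q$. By independence, one of $\mathbb E[a_Lb_L]$ and $\mathbb E[a_Rb_R]$ is at most $ab\,p/2$, and the other is at most $ab\,q/2$.

The pivot takes part in at most two changes. By induction and the concavity of $t\mapsto t^\theta$, the expected number of changes is at most
$$2+C\,\mathbb E\big[(a_Lb_L)^\theta+(a_Rb_R)^\theta\big]\le 2+C\kappa(ab)^\theta\le C(ab)^\theta .$$
The last step uses $2=C(1-\kappa)$ and $ab\ge 1$. ∎

**Theorem 4.1** *Let $K=2Cm^{2\theta}$. Every sorted ranking $\pi^*$ of $V=A\cup B$ satisfies*
$$\frac{Q(\pi^*)}{\max_\pi Q(\pi)}\le 4(2m)^K p^m=p^m e^{o(m)}.\tag{2}$$
*Hence, for all sufficiently large $m$, no sorted ranking is a mode of $\mathrm{QS}_s(V)$. For such $m$ there is also an injective score function on $V$ whose sorted ranking is not a mode.*

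**Proof** The sorted rankings are those with pattern $A^mB^m$. For this pattern to occur, the first pivot must send all $m$ elements of the opposite class to the correct side. So the pattern has probability at most $p^m$.

By Lemma 4.1 and Markov's inequality, the output has at most $K$ changes with probability at least $\frac12$. A pattern is determined by its first letter and by which of its $2m-1$ adjacent pairs are changes. Listing these pairs and padding with blanks to length $\lfloor K\rfloor$ shows that at most $2(2m)^K$ patterns have at most $K$ changes. So some pattern has probability at least $\frac14(2m)^{-K}$.

Each possible pattern belongs to exactly $(m!)^2$ rankings. These are equally likely, because elements of equal score are interchangeable. Dividing both pattern probabilities by $(m!)^2$ gives the inequality in (2). Since $2\theta<1$, we have $K\log(2m)=o(m)$, and the bound tends to $0$.

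For the last claim, let $\rho$ be a mode. By (1), $Q$ is continuous in the scores. The finitely many strict inequalities $Q(\rho)>Q(\pi^*)$ therefore survive a sufficiently small perturbation that makes all scores distinct and keeps $A$ above $B$. The new sorted ranking is one of the $\pi^*$, so it is less likely than $\rho$. ∎

This refutes assertion (iii).[^1] The gap $\delta$ was arbitrary, so a large gap between the classes does not rescue the assertion. A constant gap between *all* consecutive elements does.

**Theorem 4.2** *Let $V=\{1,\dots,n\}$, and suppose $s(i)-s(i+1)\ge\log4$ for all $i<n$. Then the sorted ranking $\mathrm{id}=(1,\dots,n)$ is the unique mode of $\mathrm{QS}_s(V)$.*

**Proof** By induction on (1), $Q(x)$ is a linear combination, with positive coefficients independent of $x$, of products
$$w_E(x)=\prod_{(i,j)\in E}p_{x_ix_j}.$$
Here each $E$ is a set of pairs of positions $i<j$, and contains every pair $(i,i+1)$. It suffices to show that $w_E(x)<w_E(\mathrm{id})$ for each such $E$ and each $x\neq\mathrm{id}$.

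Let $F=\{k:x_k\ne k\}$. Call $(i,i+1)$ a *descent* if $x_i>x_{i+1}$, and let $D\ge1$ be the sum of $x_i-x_{i+1}$ over all descents.

An element $k\in F$ must be preceded by a larger element or followed by a smaller one. Between that element and $k$, some descent has $x_{i+1}\le k\le x_i$. The interval $[x_{i+1},x_i]$ contains at most $2(x_i-x_{i+1})$ integers, so $|F|\le2D$.

In the ratio $w_E(x)/w_E(\mathrm{id})$, the pairs that avoid $F$ cancel. Every descent meets $F$ and contributes a factor $p_{x_ix_{i+1}}\le4^{-(x_i-x_{i+1})}$ to the numerator. The other factors of the numerator are at most $1$. For the denominator, $1/p_{ij}\le1+4^{-(j-i)}\le\exp(4^{-(j-i)})$ when $i<j$. Each position lies in at most two pairs of any given length $d$. Therefore
$$\frac{w_E(x)}{w_E(\mathrm{id})}\le4^{-D}\exp\Big(2|F|\sum_{d\ge1}4^{-d}\Big)\le\Big(\frac{e^{4/3}}4\Big)^{D}<1,$$
since $e^4<64$. ∎

## 5 Comparison of Proofs and Models

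The argument for (iii) in [1] rests on an exchange claim. Suppose $s(u)>s(v)$, a ranking $\tau$ places $u$ immediately before $v$, and $\sigma$ is obtained by exchanging them. The claim is that $Q(\tau)>Q(\sigma)$, and it is argued separately for each recursion tree.

The calculation overlooks one group of factors. In the notation of [1], the two positions are tree nodes $x_1$ and $x_2$, with $x_2$ in the left subtree of $x_1$. Each element $r$ in the *right* subtree of $x_1$ contributes $p_{vr}$ under $\tau$ and the larger number $p_{ur}$ under $\sigma$. These factors favor $\sigma$, and they are not accounted for.

Summing over trees does not restore the exchange claim. From (1),
$$Q(a,b,c)=\tfrac13\,p_{ab}p_{bc}(1+2p_{ac}),$$
$$Q(a,b,c,d)=\tfrac1{12}\,p_{ab}p_{bc}p_{cd}\big[(3+p_{ad})(p_{ac}+p_{bd})+4p_{ac}p_{ad}p_{bd}\big].$$
Give four elements $u,v,y,z$ the $\alpha$-values $2,1,t,2$ respectively. Then
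$$Q(u,v,y,z)=\frac{t\,(7t+64)}{108(t+1)(t+2)^2},\qquad Q(v,u,y,z)=\frac{t\,(10t+34)}{108(t+1)(t+2)^2}.$$
For $t>10$ the second is larger, although $s(u)>s(v)$. This example refutes only the exchange claim, for which four elements are the fewest possible.[^2] The refutation of (iii) itself is Theorem 4.1.

The exchange claim does hold in the Plackett-Luce model [10], which repeatedly selects the next element with probability proportional to $\alpha$. There the probabilities of $\tau$ and $\sigma$ have ratio $(\alpha(u)+S)/(\alpha(v)+S)>1$, where $S$ is the total $\alpha$-value of the elements after the pair. So the modes of Plackett-Luce are always the sorted rankings, and QuickSort does not share this property.

We have not determined the smallest set on which (iii) fails, nor the best constant in Theorem 4.2.

## Footnotes

[^1]: For an explicit instance, take $\delta=\log499$, $\theta=\frac13$ and $m=10^{18}$. Then $q=1/500$, $\kappa<0.9$, $K<4\cdot10^{13}$ and $\log(2m)<43$. Thus $4(2m)^K<\exp(1.8\cdot10^{15})$, while $p^m\le e^{-qm}=\exp(-2\cdot10^{15})$. These values are chosen for easy checking, not for small size.

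[^2]: The three-element formula gives $\frac{Q(a,b,c)}{Q(b,a,c)}=\frac{3\alpha(a)+\alpha(c)}{3\alpha(b)+\alpha(c)}$ and $\frac{Q(a,b,c)}{Q(a,c,b)}=\frac{1+3\alpha(a)/\alpha(c)}{1+3\alpha(a)/\alpha(b)}$. So the exchange claim, and with it (iii), holds for all scores when $|V|\le3$.
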